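# A Near-Optimal Nested Curvilinear Search when Negative Curvature is Bounded by the Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a function $f:R^n\to R$ with gradient $g$ and $L$-Lipschitz Hessian $H$, suppose that no eigenvalue of $H(x)$ is less than $-\rho-\gamma\|g(x)\|$, and that $f(x_0)-\inf f\le\Delta$. Put $\omega=\rho+\gamma\varepsilon+\varepsilon^2/\Delta$, and suppose that $\omega^2\le L\varepsilon$.

Given these constants, we construct a nested search with shifted Newton steps which reaches $\|g\|\le\varepsilon$ in $O(\Delta L^{2/7}\omega^{3/7}\varepsilon^{-12/7})$ evaluations, times a polylogarithmic factor which is absent when $\gamma=0$. In sufficiently high dimension, no deterministic or randomized method improves on this by more than that factor. For a smooth convex function composed with a smooth map whose Jacobian has full row rank, with bounded level sets, the error after $k$ evaluations is $O(k^{-7/2})$ up to logarithms, as in the convex case. We prove corresponding results for derivatives of every order.

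'Facilis descensus Averno.'

*Aeneid*, Book VI
Virgil

**Keywords:** Nonlinear optimization; Newton-like methods; Non-convex functions; Evaluation complexity.

## 1 Introduction and Context

In this paper we ask how many derivative evaluations are needed to cross a region in which a smooth function $f$ is not convex. Write $g$ for the gradient, $H$ for the Hessian, and $\lambda$ for the least eigenvalue of $H$. Bartholomew-Biggs, Beddiaf and Christianson [3] cross such regions with steps

$$(H+\mu I)p=-g, \tag{1}$$

searching on $\mu$ with the help of the extreme eigenvalues of $H$. They prove global convergence. Their wider aim is to understand the best way through a non-convex region when $H$ is available.

Complexity theory describes the two extremes. For a general function with Lipschitz Hessian, cubic regularization reaches $\|g\|\le\varepsilon$ in $O(\varepsilon^{-3/2})$ evaluations [15], and this is optimal [6]. For a convex function, acceleration reduces the error to $O(k^{-7/2})$ in $k$ evaluations [14, 8, 13], and this too is optimal [2]. We shall study the functions between these extremes which satisfy

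$$\lambda(x)\ge-\rho-\gamma\|g(x)\| \tag{2}$$

for constants $\rho,\gamma\ge0$.

The case $\gamma=0$ is *weak convexity*. The term in $\gamma$ allows for a *curved valley*, whose sides have negative curvature in proportion to their steepness. For example, let $f(x)=h(\Phi(x))$ with $h$ convex. Suppose that the Jacobian of $\Phi$ satisfies $\|\Phi'(x)^Tw\|\ge\alpha\|w\|$ with $\alpha>0$, and that $\|\Phi''\|\le\beta$. For every unit vector $v$ we then have

$$v^THv\ge\nabla h\cdot\Phi''[v,v]\ge-\frac{\beta}{\alpha}\|g\|, \tag{3}$$

which is (2) with $\rho=0$. On bounded sets this covers Rosenbrock's function, and any sum of squares whose Jacobian has full row rank.

We shall show that the cost of non-convexity is governed by the single quantity

$$\omega=\rho+\gamma\varepsilon+\varepsilon^2/\Delta,$$

where $\Delta$ bounds $f(x_0)-\inf f$. Thus only the value of the bound (2) at $\|g\|=\varepsilon$ enters, although the curvature elsewhere may be far more negative. If $H$ is $L$-Lipschitz and $\omega^2\le L\varepsilon$, then the worst-case number of evaluations, over all dimensions, is of order

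$$\Delta L^{2/7}\omega^{3/7}\varepsilon^{-12/7}.$$

This holds to within a polylogarithmic factor, and to within a constant factor when $\gamma=0$ (Theorems 5.3 and 6.3). For $\rho=0$ and $\gamma>0$ the exponent of $1/\varepsilon$ is $9/7$. This is below both $3/2$ and the $4/3$ which He and Zhang [12] obtain for general functions by also assuming a Lipschitz third derivative.

For smooth compositions $h\circ\Phi$ with bounded level sets, we obtain an error of $O(k^{-7/2})$ using Hessians and $O(k^{-2})$ using gradients alone, both up to logarithms (Corollary 5.5). The method has no separate access to $h$ or $\Phi$. The best earlier rates known to us for such functions are $k^{-2}$ with Hessians [15, Section 4] and $k^{-1}$ with gradients [11]. Those results do not need a bound on $\Phi''$.

When $\gamma=0$, adding a fixed quadratic to $f$ makes it convex. This reduction is used for gradient methods in [5], and a corresponding first-order lower bound is in [17]. Combined with the convex methods of [14, 10], it leads to our upper bound for $\gamma=0$, apart from logarithms. Our contributions are the upper bound for $\gamma>0$, and a lower bound for all $\rho$, $\gamma$ and orders of derivative.

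The reduction is not enough when $\gamma>0$. An accelerated method visits points at which $\|g\|$ is much greater than $\varepsilon$, and a quadratic large enough to restore convexity there spoils the rate. We therefore accelerate for only a limited number of steps, and compute each step by the same procedure on a smaller scale. On smaller scales longer runs are safe, and only a doubly logarithmic number of scales is needed.

Several ingredients are borrowed. The accelerated step and its relative error test are due to Monteiro and Svaiter [14]. The use of equal weights, and the summation of inner costs through squared displacements, follow Dorn [9]. Repeated regularization as a way of reducing the gradient goes back to Allen-Zhu [1]. The inequality of Lemma 3.1 is of the kind which characterizes Poliquin's *primal lower nice* functions [16].

Three remarks will make the scope of the results clear.

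(1) Our method is not the plain iteration $x:=x+p$. With second derivatives, every step solves an equation of the form (1), but for $f$ plus a known quadratic, and usually at an extrapolated point.

(2) We count evaluations, and we assume that the constants in the hypotheses are known. The numerical factors in our bounds are large, and we make no claim about practical performance.

(3) The dimension in the lower bound grows with the number of evaluations. The upper bound does not depend on the dimension.

Section 2 fixes notation and describes the basic step. Section 3 turns (2) into an inequality between pairs of points. Section 4 sets out the search and proves that it works, and Section 5 counts its evaluations. Section 6 proves the lower bound, and the last section lists some open questions.

### Useful Constants

The following symbols recur, and are defined at the places shown.

| | |
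|---|---|
| $b,\ K,\ \omega$ | Definition 2.1 |
| $d,\ L,\ \Delta$ | start of Section 2 |
| $\eta,\ M$ | start of Section 4 |
| $F,\ G,\ Q,\ \sigma$ | Definition 2.2 |
| $J,\ Z$ | Lemma 5.1 |
| $\kappa$ | Lemma 4.4 |
| $m,\ r,\ S$ | Algorithm 4.2 |
| $\nu,\ R$ | Lemma 2.4 |
| $\rho,\ \gamma$ | equation (2) |

## 2 Preliminaries

Fix an integer $d\ge1$. We assume that $f$ has continuous derivatives up to order $\max(2,d)$, that its $d$-th derivative is Lipschitz in the operator norm with constant $L>0$, that (2) holds, and that $f(x_0)-\inf f\le\Delta$ with $\Delta>0$. We call these the *standing assumptions*. As in [3], the *basin of descent* is the set $\{x:f(x)\le f(x_0)\}$.

An *evaluation* returns the derivatives of $f$ up to order $d$ at one point. The letters $C$ and $c$ denote positive constants which depend only on $d$, and which may change from line to line. We take $0^0=1$.

**Definition 2.1** *For $\varepsilon>0$ put*

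$$\omega=\rho+\gamma\varepsilon+\frac{\varepsilon^2}{\Delta},\qquad K=\frac{L\varepsilon^{d-1}}{\omega^d},\qquad b=\frac{2}{3d+1}.$$

**Definition 2.2** *A* shifted function *is a sum $F=f+Q$, where $Q$ is a known quadratic with Hessian $\sigma I$ and $\sigma\ge0$. We call $\sigma$ the* weight *of $F$, and write $G=\nabla F$.*

**Definition 2.3** *Given a shifted function $F$ and a base point $y$, put*

$$F_\mu(x)=F(x)+\frac\mu2\|x-y\|^2,\qquad G_\mu=\nabla F_\mu.$$

*The pair $(x,\mu)$ is* close *if $\|G_\mu(x)\|\le\frac14\mu\|x-y\|$.*

Thus $F_\mu$ is a shifted function of weight $\sigma+\mu$. When $F=f$, the equation $G_\mu(y+p)=0$ reads $g(y+p)+\mu p=0$, and (1) is its linearization. We shall search along the curve defined by the nonlinear equation. A Taylor model supplies the first point.

**Lemma 2.4** *Let $q(p)$ be the Taylor polynomial of degree $d$ for $f(y+p)$, and let $\nu,R>0$. Let $p$ minimize*

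$$q(p)+Q(y+p)+\frac\nu2\|p\|^2+\frac{4L}{d+1}\|p\|^{d+1}\quad\text{subject to}\quad \tfrac12\|p\|^2\le \tfrac12R^2,$$

*with Lagrange multiplier $\zeta\ge0$, and put $\mu=\nu+4L\|p\|^{d-1}+\zeta$.*

*Then $(y+p,\mu)$ is close, and $F(y)-F(y+p)\ge\frac\nu2\|p\|^2$.*

*Proof:* The optimality condition is $\nabla q(p)+\nabla Q(y+p)+\mu p=0$. Hence

$$\|G_\mu(y+p)\|=\|g(y+p)-\nabla q(p)\|\le L\|p\|^d\le\tfrac14\mu\|p\|.$$

For the second claim, compare $p$ with $0$ and use $f(y+p)\le q(p)+L\|p\|^{d+1}/(d+1)!$.
*qed.*

We call this a *Taylor step*. For $d=1$ it is a gradient step. For $d=2$ it satisfies $(H(y)+(\sigma+\mu)I)p=-G(y)$, which is (1) for the function $F$. For larger $d$ it requires a polynomial to be minimized, and we do not count that work. Every Taylor step costs at most two evaluations, one at each end, and our algorithm makes no others.

## 3 Bounding $f$ below by a Paraboloid

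Integrating (2) along a segment gives a lower bound for $f$ which involves the largest gradient on the segment. We need a bound which involves only the gradient at one end.

**Lemma 3.1** *If $\gamma\|w-y\|\le\frac12$ then*

$$f(w)\ge f(y)+g(y)\cdot(w-y)-\big(\rho+\gamma\|g(y)\|\big)\|w-y\|^2.$$

*Proof:* We may assume $w\ne y$. Take any $\mu>2(\rho+\gamma\|g(y)\|)$, and put

$$\bar y=y+g(y)/\mu,\qquad R=\|y-\bar y\|+\|w-y\|.$$

Then $\rho/\mu+\gamma R<1$. Consider the compact set

$$\Sigma=\{(x,t):\ \|x-\bar y\|\le R,\ \ 0\le t\le1/\mu,\ \ x+tg(x)=\bar y\}.$$

On $\Sigma$ we have $t\|g(x)\|=\|x-\bar y\|$. So by (2) the least eigenvalue of $I+tH(x)$ is at least $1-\rho/\mu-\gamma R>0$.

By the implicit function theorem, each point of $\Sigma$ lies on a locally unique curve $x(t)$ of solutions to $x+tg(x)=\bar y$. Along it $x'=-(I+tH)^{-1}g$, and for $t\ge0$

$$\frac{d}{dt}\,\tfrac12\|x-\bar y\|^2=t\,g^T(I+tH)^{-1}g\ge0.$$

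As $t$ decreases the curve therefore stays in $\Sigma$, and it continues down to $x(0)=\bar y$. Any two such curves agree on their common interval, since the set on which they agree is open, closed, and contains $0$.

Now let $\hat x$ minimize $f(x)+\frac\mu2\|x-\bar y\|^2$ over $\|x-\bar y\|\le R$. Then $g(\hat x)+\hat\mu(\hat x-\bar y)=0$ for some $\hat\mu\ge\mu$, with $\hat\mu=\mu$ if $\hat x$ is interior. So $(\hat x,1/\hat\mu)$ belongs to $\Sigma$, and lies on the curve through $(y,1/\mu)$. It follows that $\|\hat x-\bar y\|\le\|y-\bar y\|<R$. Hence $\hat\mu=\mu$ and $\hat x=y$.

Comparing the values at $w$ and $y$ gives

$$f(w)\ge f(y)+g(y)\cdot(w-y)-\frac\mu2\|w-y\|^2.$$

Finally let $\mu$ decrease to $2(\rho+\gamma\|g(y)\|)$.
*qed.*

**Definition 3.2** *A point $y$ is* calm *for a shifted function of weight $\sigma$ if $\rho+\gamma\|g(y)\|\le\sigma/8$.*

A calm point remains calm when the weight is increased.

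**Lemma 3.3** *Let $F$ have weight $\sigma$, and let $\gamma\|w-y\|\le\frac12$. Then*

$$F(w)\ge F(y)+G(y)\cdot(w-y)+\Big(\frac\sigma2-\rho-\gamma\|g(y)\|\Big)\|w-y\|^2. \tag{4}$$

*If $y$ is calm, the last coefficient is at least $3\sigma/8$. If both points are calm, then*

$$\|G(w)-G(y)\|\ge\tfrac34\sigma\|w-y\|. \tag{5}$$

*Proof:* Add the exact expansion of $Q$ to Lemma 3.1. For (5), add (4) to the same inequality with $w$ and $y$ exchanged, and use the Cauchy–Schwarz inequality.
*qed.*

## 4 Choosing $\mu$

We use two procedures which call each other. The first, Search, reduces $\mu$ geometrically, as in the extrapolation loop of [3, Algorithm 4.1]. After each reduction it restores closeness by calling the second procedure, Halve, which halves the gradient of a shifted function.

The procedures involve an integer $M\ge100$ and a number $0<\eta\le40^{-4}$, both depending only on $d$. We choose $M$ large enough for Lemma 5.1, and then $\eta$ small enough for Lemma 4.5. Until the end of the proof of Lemma 5.1, the constants $C$ and $c$ do not depend on these choices.

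**Algorithm 4.1** *Search$(F,y,\nu,R)$.*

```
set p, μ by the Taylor step of Lemma 2.4
set x := y + p
while μ > 2ν and ‖x − y‖ < R
    set μ := μ/2
    do five times
        set x := Halve(F_μ, x)
    enddo
endwhile
return x
```

**Algorithm 4.2** *Halve$(F,z)$, where $F$ has weight $\sigma>0$.*

```
if G(z) = 0
    return z
endif
set r := ‖G(z)‖/σ,  S := L r^(d−1)/σ
set m := floor( min{ (γr)^(−1/2), M(1 + S)^b } )
set z_0 := z,  v_0 := z
for k = 1, ..., M²m
    set y_k := z_(k−1) + (v_(k−1) − z_(k−1))/(m + k)
    set z_k := Search(F, y_k, m²σ/8, 10r/m)
    set v_k := v_(k−1) − G(z_k)/(mσ)
endfor
return Search(F, z_(M²m), Mσ, r/10)
```

We call $r$ the *radius* of the call and $S$ its *size*. When $\gamma r=0$, negative powers of $\gamma r$ are read as $+\infty$.

**Definition 4.3** *A call of Search is* admissible *if*

$$\nu\ge64\rho,\qquad\gamma\|\nabla Q(y)\|\le\nu/64,\qquad\gamma R\le\eta/2.$$

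*A call of Halve is* admissible *if*

$$\sigma\ge64\rho,\qquad\gamma\|\nabla Q(z)\|\le\sigma/32,\qquad\gamma r\le\eta.$$

*It* succeeds *if it returns a point $x$ with $\|G(x)\|\le\frac12\|G(z)\|$ and $\|x-z\|\le2r$.*

The starting point of an admissible call of Halve is calm, because $\frac1{64}+\frac1{32}+\eta\le\frac18$.

**Lemma 4.4** *Let Search$(F,y,\nu,R)$ be admissible. Suppose either that $4LR^{d-1}\le\nu$, or that every admissible call of Halve with radius at most $2R$ and weight at least $\nu$ succeeds.*

*Then every call of Halve made by the search is admissible, starts within $7R$ of $y$, and has radius at most $2R$ and weight at least $\nu$. The search returns a point $x$, and with $s=\|x-y\|$ we have:*

*(i) $s\le7R$ and $F(y)-F(x)\ge\frac12\nu s^2$.*

*(ii) $\|G(x)\|\ge\frac34\nu s$ and $G(x)\cdot(x-y)\le-\frac35s\|G(x)\|$. If $s<R$ then also $\|G(x)\|\le\frac52\nu s$.*

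*(iii) Put $\kappa=L\min(s,R)^{d-1}/\nu$. Then Halve is not called unless $\kappa\ge c$, and the sizes of the calls satisfy $\sum(1+S)^b\le C\kappa^b$.*

*Proof:* If $4LR^{d-1}\le\nu$ the loop is not entered, since either $\|p\|=R$, or $\zeta=0$ and $\mu\le2\nu$. So whenever the loop is entered, the hypothesis about Halve is available.

Say that $x$ is *in range* for $\mu\ge\nu$ if $\|x-y\|\le7R$ and $\|G_\mu(x)\|\le2\mu R$. In this case Halve$(F_\mu,x)$ has radius at most $2R$. The gradient at $x$ of the quadratic part of $F_\mu$ satisfies

$$\gamma\|\nabla Q(y)+(\sigma+\mu)(x-y)\|\le\frac\nu{64}+\frac72\eta(\sigma+\mu)\le\frac{\sigma+\mu}{32}.$$

So the call is admissible, and $x$ is calm for $F_\mu$. Lemma 3.3 applies to any two points within $7R$ of $y$.

We claim that $(x,\mu)$ is close, with $\|x-y\|\le7R$, each time the loop condition is tested. The first time, this is Lemma 2.4. Suppose that a pass begins with a close pair $(\bar x,2\mu)$, where $\bar s=\|\bar x-y\|<R$. Then

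$$\|G_\mu(\bar x)\|\le\|G_{2\mu}(\bar x)\|+\mu\bar s\le\tfrac32\mu\bar s.$$

The successive calls of Halve thus have radii at most $\frac32\bar s,\frac34\bar s,\dots$, and together they move the point by at most $6\bar s$. All these points are therefore in range. The last of them, $x'$, has $\|G_\mu(x')\|\le\frac3{64}\mu\bar s$. Put $s'=\|x'-y\|$. Applying (5) to $F_{2\mu}$ gives

$$\tfrac32\mu(\bar s-s')\le\|G_{2\mu}(\bar x)\|+\|G_{2\mu}(x')\|\le\tfrac12\mu\bar s+\tfrac3{64}\mu\bar s+\mu s'.$$

Hence $\bar s\le3s'$ and $\|G_\mu(x')\|\le\frac9{64}\mu s'$, which proves the claim.

The loop therefore ends with a close pair $(x,\mu)$ in which $\mu\ge\nu$, and $\mu\le2\nu$ if $s<R$. Closeness gives

$$\tfrac34\mu s\le\|G(x)\|\le\tfrac54\mu s,\qquad G(x)\cdot(x-y)\le-\tfrac34\mu s^2,$$

and (ii) follows.

If no pass is made, (i) is Lemma 2.4. Otherwise $x$ is calm for $F_\mu$, and (4) gives

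$$F(y)=F_\mu(y)\ge F_\mu(x)-\tfrac14\mu s^2+\tfrac38\mu s^2\ge F(x)+\tfrac12\nu s^2.$$

For (iii), let $(\bar x,\bar\mu)$ be the pair at the start of any pass. Both $\bar x$ and the final point $x$ are calm for $F_{\bar\mu}$, and $\|G_{\bar\mu}(x)\|\le\frac14\mu s+(\bar\mu-\mu)s\le\bar\mu s$. By (5),

$$\tfrac34\bar\mu(\bar s-s)\le\tfrac14\bar\mu\bar s+\bar\mu s.$$

Together with $\bar s<R$, this gives $\bar s\le4\min(s,R)$.

If any pass is made, the initial shift is $\mu_0=\nu+4L\|p\|^{d-1}>2\nu$. Hence $\mu_0<8L\|p\|^{d-1}\le C\kappa\nu$, and in particular $\kappa\ge c$. A call made with shift $\mu\le\mu_0$ has radius at most $6\min(s,R)$, so its size satisfies $1+S\le C\kappa\nu/\mu$. The shifts exceed $\nu$, are successively halved, and are used five times each. Summing the geometric series gives (iii).
*qed.*

**Lemma 4.5** *Every admissible call of Halve succeeds. Its searches satisfy the hypotheses of Lemma 4.4, and the calls of Halve which they make have size at most $S/100$. The lengths $s_k=\|z_k-y_k\|$ satisfy*

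$$\sum_ks_k^2\le\frac{80r^2}{m^2}. \tag{6}$$

*Proof:* We may assume $r>0$, and we use induction on $\lceil S\rceil$. Since $m\ge100$, every search has $R\le r/10$ and $\nu\ge100\sigma$. If $S\le1$ then $4LR^{d-1}\le\nu$. If $S>1$, a call of Halve with radius at most $2R$ and weight at least $\nu$ has size at most $S/100$, and the induction hypothesis covers it. So Lemma 4.4 applies to each search which is admissible.

Let $\Omega$ be the closed ball of radius $6r$ about $z$. For $y\in\Omega$ we have $\gamma\|\nabla Q(y)\|\le\sigma/32+6\eta\sigma\le\sigma/16$. Hence each search based in $\Omega$ is admissible. Also

$$\rho+\gamma\|g(y)\|\le\tfrac5{64}\sigma+\gamma\|G(y)\|.$$

So the points of $\Omega$ with $\|G\|\le\sigma r$ are calm, and for all $y,w\in\Omega$ we have by (4)

$$F(w)\ge F(y)+G(y)\cdot(w-y)-\gamma\|G(y)\|\,\|w-y\|^2. \tag{7}$$

Let $z_*$ minimize $F$ on $\Omega$, with value $F_*$, and put $t=\|z_*-z\|$. Since $z$ is calm,

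$$0\le F(z)-F_*\le\sigma rt-\tfrac38\sigma t^2\le\tfrac23\sigma r^2.$$

Thus $t\le8r/3$, so $z_*$ is interior and $G(z_*)=0$. Now (5) improves the bound to $t\le4r/3$, and (4) gives

$$F(w)-F_*\ge\tfrac38\sigma\|w-z_*\|^2\qquad(w\in\Omega). \tag{8}$$

Put $a=1/(m\sigma)$, $A_k=(m+k)a$, $\nu=m^2\sigma/8$, and

$$E_k=A_k\big(F(z_k)-F_*\big)+\tfrac12\|v_k-z_*\|^2.$$

Then $E_0\le\frac{14}9r^2$. We show by induction on $k$ that $z_k\in\Omega$ and $E_k\le2r^2$.

Suppose that this holds up to $k-1$. Then $\|v_{k-1}-z_*\|\le2r$, and $\|z_{k-1}-z_*\|\le3r$ by (8). So $y_k$ is within $3r$ of $z_*$, and by Lemma 4.4(i) $z_k$ is within $4r$ of $z_*$. Both points lie in $\Omega$, and $\|z_k-z_{k-1}\|\le7r$.

Write $G$ for $G(z_k)$. Apply (7) at $y=z_k$, with $w=z_{k-1}$ and with $w=z_*$, and add the results with weights $A_{k-1}$ and $a$. Using $A_ky_k=A_{k-1}z_{k-1}+av_{k-1}$ and Lemma 4.4(ii), we obtain

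$$A_k(F(z_k)-F_*)-A_{k-1}(F(z_{k-1})-F_*)\le aG\cdot(v_{k-1}-z_*)-A_k\|G\|\big(\tfrac35s_k-49\gamma r^2\big). \tag{9}$$

We first deduce that $s_k<10r/m$. We have $a\le A_k/m$. Also $49\gamma r^2\le r/m$, because $m\gamma r\le\sqrt\eta$. So if $s_k\ge10r/m$, the right side of (9) is at most

$$-\tfrac3{10}A_k\|G\|s_k\le-\tfrac3{10}\cdot\tfrac34\cdot\tfrac18m^2s_k^2<-2r^2.$$

But the left side is at least $-2r^2$, a contradiction.

Lemma 4.4(ii) now gives $\frac34\nu s_k\le\|G\|\le\frac52\nu s_k$, and hence $\frac12a^2\|G\|\le\frac15A_ks_k$. Add to (9) the identity

$$\tfrac12\|v_k-z_*\|^2-\tfrac12\|v_{k-1}-z_*\|^2=-aG\cdot(v_{k-1}-z_*)+\tfrac12a^2\|G\|^2.$$

The result is

$$\begin{aligned}E_k-E_{k-1}&\le-A_k\|G\|\big(\tfrac25s_k-49\gamma r^2\big)\\&\le A_k\nu\big(-\tfrac3{10}s_k^2+123\gamma r^2s_k\big)\le A_k\nu\big(-\tfrac15s_k^2+C\gamma^2r^4\big).\end{aligned}$$

There are at most $M^2m$ steps, and $m^2/8\le A_k\nu\le M^2m^2$. Our choice of $m$ ensures that $m^3\gamma^2r^2\le\sqrt\eta$. Summing therefore gives

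$$E_k+\frac{m^2}{40}\sum_{i\le k}s_i^2\le\Big(\frac{14}9+CM^4\sqrt\eta\Big)r^2\le2r^2$$

once $\eta$ is small enough. This completes the induction on $k$, and proves (6).

The final search starts within $3r$ of $z_*$, at a point where $F-F_*\le2\sigma r^2/M^2$. Its result $x$ lies in $\Omega$, so $F(x)\ge F_*$. By Lemma 4.4(i), its length $s$ satisfies $\frac12M\sigma s^2\le2\sigma r^2/M^2$. Thus $s\le2M^{-3/2}r<r/10$, and Lemma 4.4(ii) gives

$$\|G(x)\|\le\tfrac52M\sigma s\le\frac{5\sigma r}{\sqrt M}\le\frac{\sigma r}2.$$

Finally $x$ and $z$ are both calm, so (5) gives $\|x-z\|\le2r$.
*qed.*

## 5 Counting Evaluations

Each level of nesting may multiply the cost by a constant. However, $\gamma r$ is raised to a power greater than one from each level to the next, so there are few levels.

**Lemma 5.1** *For an admissible call of Halve, let $J$ be the least integer $j\ge0$ such that*

$$(\gamma r)^{-(5/4)^j/2}\ge M(1+S)^b.$$

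*Then the call takes at most $Z^{J+1}(1+S)^b$ Taylor steps in all, where $Z$ depends only on $d$.*

*Proof:* Again we assume $r>0$ and use induction on $\lceil S\rceil$. The *inner calls*, that is, the calls of Halve made by our searches, have smaller radius and size. So their values of $J$ do not exceed ours. If $S\le1$ there are no inner calls.

The searches themselves take $M^2m+1\le2M^3(1+S)^b$ Taylor steps. This is at most half of the stated bound if $Z\ge4M^3$.

The final search has $\kappa\le S/M$. By Lemma 4.4(iii), its inner calls take at most $CM^{-b}Z^{J+1}S^b$ steps. For large $M$ this is at most a quarter of the stated bound.

It remains to show that the inner calls of the other searches take at most another quarter. Put $u_k=m^{3/2}s_k/r$, so that $\sum u_k^2\le80m$ by (6). The $k$-th search has

$$\kappa_k\le\frac{8Ls_k^{d-1}}{m^2\sigma}=8S\,u_k^{d-1}m^{-1/b}.$$

Since $b<1$ and $(d-1)b<1$, it follows that

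$$\kappa_k^b\le\frac{8S^b}{m}\max(1,u_k). \tag{10}$$

Suppose first that $J=0$. Then $m\ge\frac12M(1+S)^b$, so $\kappa_k^b\le16\max(1,u_k)/M$. A search makes inner calls only if $\kappa_k\ge c$. For large $M$ this forces $u_k\ge cM>1$, and then $\max(1,u_k)\le Cu_k^2/M$. By (10), the sum of $\kappa_k^b$ over these searches is at most $CS^b/M$. Their inner calls therefore take at most $CZS^b/M$ steps, which suffices for large $M$. We now fix $M$.

Suppose next that $J\ge1$. Then $m\ge\frac12(\gamma r)^{-1/2}$. Each inner call has radius $r'\le20r/m$, so

$$\gamma r'\le40(\gamma r)^{3/2}\le(\gamma r)^{5/4}.$$

Its value of $J$ is therefore at most $J-1$. By (10), $\sum\kappa_k^b\le8(M^2+80)S^b$. So the inner calls take at most $CM^2Z^JS^b$ steps, which suffices for large $Z$.
*qed.*

If $\gamma=0$ then $J=0$. In general $\gamma r\le\eta$ gives $(5/4)^J\le C\log(3+S)$, so that

$$Z^{J+1}\le C\log^C(3+S). \tag{11}$$

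The outermost loop simply repeats the search on $f$ itself.

**Algorithm 5.2** *Finding a stationary point.*

```
set ν := ω/η,  R := ε/(3ν),  x := x_0
repeat
    set x := Search(f, x, ν, R)
until ‖g(x)‖ ≤ ε
accept x
```

We can now state our main result.

**Theorem 5.3** *Under the standing assumptions, Algorithm 5.2 finds a point of the basin of descent with $\|g\|\le\varepsilon$ and $\lambda\ge-\omega$, using at most*

$$C\,\frac{\Delta\omega}{\varepsilon^2}\Big(1+K^{2/(3d+1)}\log^C(3+K)\Big)$$

*evaluations. If $\gamma=0$, the logarithmic factor may be omitted.*

*Proof:* Each search is admissible, since $Q=0$, $\nu\ge64\rho$ and $\gamma R\le\eta/3$. So Lemma 4.4 applies, by Lemma 4.5, and no search increases $f$.

A search of length $s<R$ ends with $\|g\|\le\frac52\nu s<\varepsilon$. Any other search reduces $f$ by at least $\nu R^2/2=\varepsilon^2/(18\nu)$. Since $\Delta\omega/\varepsilon^2\ge1$, there are at most $C\Delta\omega/\varepsilon^2$ searches.

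Each search has $\kappa\le K$, and its calls of Halve have size at most $L(2R)^{d-1}/\nu\le K$. By Lemma 4.4(iii), Lemma 5.1 and (11), it takes at most $1+CK^b\log^C(3+K)$ Taylor steps, without the logarithm if $\gamma=0$. The bound on $\lambda$ follows from (2).
*qed.*

When $\gamma>0$, the Lipschitz condition and (2) are needed only within distance $2/\gamma$ of the basin of descent. Indeed, by induction a call of Halve and its analysis involve only points within $10r$ of its start. Its searches are based within $6r$ of the start, and each reaches at most a further $7R+10(2R)\le2.7r$. An outermost search therefore stays within $27R\le9\eta/\gamma$ of the basin. Finally, the proof of Lemma 3.1 uses (2) only within $3/(2\gamma)$ of $y$.

We turn next to the error in the function value.

**Theorem 5.4** *Let the standing assumptions hold with $\rho=0$, and suppose that $f(x)-\inf f\le D\|g(x)\|$ on the basin of descent. Put $\Gamma=1+2\gamma D$, and let $0<\delta<\Delta$. Then repeated use of Algorithm 5.2 finds a point with $f-\inf f\le\delta$ in at most*

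$$C\,\Gamma\Big\lceil\log_2\frac\Delta\delta\Big\rceil+C\,\Gamma^{\frac{d+1}{3d+1}}\Big(\frac{LD^{d+1}}\delta\Big)^{\frac2{3d+1}}\log^C\Big(3+\frac{LD^{d+1}}\delta\Big)$$

*evaluations.*

*Proof:* Put $\Delta_j=2^{-j}\Delta$. From a point of the basin with error at most $\Delta_j$, run Algorithm 5.2 with $\Delta_j$ in place of $\Delta$ and with $\varepsilon=\Delta_j/(2D)$. The result lies in the basin and has error at most $\Delta_{j+1}$. For this run,

$$\frac{\Delta_j\omega}{\varepsilon^2}=\Gamma,\qquad K=\frac{L(2D)^{d+1}}{\Gamma^d\Delta_j}.$$

Now sum the bound of Theorem 5.3 over those $j$ with $\Delta_j>\delta$, noting that $1-db=(d+1)/(3d+1)$.
*qed.*

**Corollary 5.5** *Let $f=h\circ\Phi$, where $h$ and $\Phi$ have continuous derivatives up to order $d+1$. Suppose that $h$ is convex with bounded sublevel sets, that $\Phi'$ has full row rank everywhere, and that the basin of descent of $f$ is bounded.*

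*Then, for suitable constants $\gamma,L,D,\Delta$, the method of Theorem 5.4 reaches error $\delta$ in $O(\delta^{-2/(3d+1)}\log^C(1/\delta))$ evaluations as $\delta\to0$.*

*Proof:* The set of points within distance $2$ of the basin is compact. On it the derivative of $f$ of order $d+1$ is bounded, and (3) holds for some $\alpha,\beta>0$. Take $\gamma=\max(1,\beta/\alpha)$, and use the observation following Theorem 5.3.

If $D_h$ bounds the diameter of $\{h\le f(x_0)\}$, then convexity gives $f-\inf f\le D_h\|\nabla h\|\le(D_h/\alpha)\|g\|$ on the basin. So we may take $D=D_h/\alpha$.
*qed.*

The cases $d=1$ and $d=2$ give the rates $k^{-2}$ and $k^{-7/2}$, up to logarithms.

## 6 Bounding the Count from Below

We now show that Theorem 5.3 is sharp for $K\ge1$, apart from its logarithm. Our example is a chain of coupled variables with a non-convex term in each, as in [7]. The couplings are smooth ramps like those of [9], and the random embedding is adapted from [6].

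Let $\theta$ be a non-decreasing $C^\infty$ function which is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put

$$\phi(s)=\int_0^s\theta,\qquad w(s)=\theta(-s)+\theta(s)-\theta(s-3),\qquad V(s)=-\int_0^sw.$$

Then $0\le w\le1$ and $V\ge-3$. We have $w=1$ on $(-\infty,-2]\cup[2,4]$, and $w=0$ on $[-1,1]\cup[5,\infty)$. Also $w$ is non-increasing on $[2,\infty)$.

For integers $N\ge m\ge1$, let $\chi=1$ if $N>m$ and $\chi=0$ if $N=m$. Define on $R^N$

$$W(z)=\sum_{i=1}^N\phi(z_{i-1}-z_i)+\chi\sum_{i=1}^NV(z_i/m),\qquad z_0=5m.$$

Directly from the definition,

$$W(0)-\inf W\le8N,\qquad\|\nabla W\|\le2\sqrt N,\qquad\nabla^2W\succeq-C\chi m^{-2}I.$$

By Hölder's inequality, the derivatives of $W$ of orders $2,\dots,d+1$ have norm at most $C$. We also have

$$z\cdot\nabla W(z)\ge-10N. \tag{12}$$

Here the first sum contributes at least $-5m$, since it is convex, non-negative, and at most $5m$ at the origin. The second contributes at least $-5N$, since $sw(s)\le5$.

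**Lemma 6.1** *If $\|\nabla W(z)\|\le1/(10\sqrt m)$, then $z_i\ge2m$ for every $i$, and $\nabla^2W(z)\succeq0$.*

*Proof:* Put $\tau_i=\theta(z_{i-1}-z_i)$ and $\tau_{N+1}=0$. Then $\partial_iW=\tau_{i+1}-\tau_i-\chi w(z_i/m)/m$. Summing and using the Cauchy–Schwarz inequality, for $1\le k\le l\le\min(k+5m,N+1)$ we have

$$\tau_l\ge\tau_k+\frac\chi m\sum_{k\le i<l}w(z_i/m)-\frac14. \tag{13}$$

Suppose that $j$ is the first index with $z_j<2m$. We claim that $\tau_j\ge\frac34$.

If $z_i>4m$ for some $i$ with $\max(0,j-m)\le i<j$, then $z_{k-1}-z_k>2$ for some $k$ with $i<k\le j$. So $\tau_k=1$, and (13) gives the claim. Otherwise $j>m$, so $\chi=1$, and $z_{j-m},\dots,z_{j-1}$ all lie in $[2m,4m]$. Then (13) with $k=j-m$ gives the claim.

By (13) again, $\tau_l\ge\frac12$ for $j\le l\le\min(j+5m,N+1)$. Since $\tau_{N+1}=0$, we must have $j+5m\le N$ and $\chi=1$. Moreover $z_{l-1}-z_l>1$ for all these $l$. Hence $z_i\le-2m$ for $j+4m\le i<j+5m$, and (13) gives $\tau_{j+5m}\ge\frac32$, which is impossible.

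So every $z_i\ge2m$. The last assertion holds because $\phi''\ge0$, and $V''\ge0$ on $[2,\infty)$.
*qed.*

**Lemma 6.2** *Given $N\ge m\ge1$, there are a dimension $n$ and a random $C^\infty$ function $\hat f$ on $R^n$ with the following properties, where $e=1/(200\sqrt m)$.*

*(i) $\hat f(0)-\inf\hat f\le8N$, and the $d$-th derivative of $\hat f$ is $C_0$-Lipschitz, with $C_0$ depending only on $d$.*

*(ii) $\nabla^2\hat f\succeq-C\chi m^{-2}I$ everywhere, and $\nabla^2\hat f\succeq0$ wherever $\|\nabla\hat f\|\le e$.*

*(iii) For any randomized method whose evaluations return derivatives of all orders, with probability at least $\frac34$ the first $N$ points evaluated all have $\|\nabla\hat f\|>e$.*

*Proof:* Let $U$ be a uniformly random $n\times N$ matrix with orthonormal columns $U_1,\dots,U_N$. For a large number $P$, put

$$\psi(x)=\frac{x}{\sqrt{1+\|x\|^2/P^2}},\qquad\hat f(x)=W(U^T\psi(x))+\frac\xi2\|x\|^2.$$

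In every dimension we have $\|\psi\|\le P$ and $\|\psi'\|\le1$, and the $j$-th derivative of $\psi$ has norm at most $CP^{1-j}$ for $1\le j\le d+1$. Choose $\xi=C\sqrt N/P$ so that $\xi\ge\|\nabla W\|\|\psi''\|$ everywhere and $\xi P\ge1$. Writing $z=U^T\psi(x)$, we then have

$$\nabla^2\hat f(x)\succeq\psi'(x)^TU\,\nabla^2W(z)\,U^T\psi'(x). \tag{14}$$

This gives the first part of (ii). For large $P$, the bounds on $W$ and the chain rule give (i).

Suppose that $\|\nabla\hat f(x)\|\le e$. Since $\psi'(x)x=\psi(x)/(1+\|x\|^2/P^2)$, inequality (12) gives

$$e\|x\|\ge x\cdot\nabla\hat f(x)\ge\xi\|x\|^2-10N.$$

So $\xi\|x\|\le e+\sqrt{10N\xi}\le2e$ for large $P$. In particular $\|x\|\le P$, and therefore $\psi'(x)\succeq\frac13I$. It follows that $\|\nabla W(z)\|\le9e<1/(10\sqrt m)$. By Lemma 6.1 and (14), we have $z_N\ge2m$ and $\nabla^2\hat f(x)\succeq0$. This completes (ii).

For (iii), let $W_k$ be $W$ with both sums stopped at $i=k$. It depends only on $z_1,\dots,z_k$. It agrees with $W$ near any point at which $|z_i|<\frac12$ for all $i\ge k$.

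Run the method, answering its $k$-th evaluation with $W_k$ in place of $W$. Its $k$-th point $x_k$ then depends only on its random seed and on $U_1,\dots,U_{k-1}$. Given these, each $U_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension greater than $n-N$. By Chebyshev's inequality,

$$\Pr\big(|U_i\cdot\psi(x_k)|\ge\tfrac12\big)\le\frac{4P^2}{n-N}.$$

Take $n\ge N+16P^2N^2$. With probability at least $\frac34$, none of these events occurs for $1\le k\le i\le N$. In that case all the answers are the true ones, and each of the $N$ points has $|z_N|<\frac12$. By the argument for (ii), each has $\|\nabla\hat f\|>e$.
*qed.*

**Theorem 6.3** *Let $L,\Delta,\varepsilon>0$ and $\rho,\gamma\ge0$ be such that $K\ge1$. There is a dimension $n$ in which, for every randomized method using derivatives of any order, some $C^\infty$ function $f$ satisfying the standing assumptions has the following property. With probability at least $\frac34$, the first*

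$$\Big\lfloor c\,\frac{\Delta\omega}{\varepsilon^2}\,K^{2/(3d+1)}\Big\rfloor$$

*points evaluated all have $\|g\|>\varepsilon$.*

*Proof:* Take $x_0=0$ and $f(x)=A\hat f(x/t)$, where $A$ and $t$ are determined by $Ae/t=\varepsilon$ and $C_0A/t^{d+1}=L$. Put

$$\omega_m=\omega\,(K^b/m)^{1/(bd)}=(L\varepsilon^{d-1})^{1/d}\,m^{-(3d+1)/(2d)}.$$

Solving for $A$ and $t$ shows that $A/(t^2m^2)$ is a constant multiple of $\omega_m$, and that $A$ is a constant multiple of $\varepsilon^2/(m\omega_m)$. By Lemma 6.2, the $d$-th derivative of $f$ is $L$-Lipschitz, and for some $C_1$ depending only on $d$,

$$f(0)-\inf f\le\frac{C_1N\varepsilon^2}{m\,\omega_m},\qquad\lambda\ge-C_1\chi\,\omega_m.$$

Moreover $\lambda\ge0$ wherever $\|g\|\le\varepsilon$. So the standing assumptions hold provided that

$$\frac{C_1N\varepsilon^2}{m\,\omega_m}\le\Delta\qquad\text{and}\qquad C_1\chi\,\omega_m\le\rho+\gamma\varepsilon. \tag{15}$$

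Put $X=\Delta\omega/\varepsilon^2$, and let $X_0\ge2$ be a large constant.

Suppose that $X\ge X_0$. Then $\rho+\gamma\varepsilon\ge\omega/2$. Take $m=\lceil C_2K^b\rceil$, with $C_2$ so large that $C_1\omega_m\le\omega/2$. Since $K\ge1$, we also have $\omega_m\ge c\omega$. So (15) holds with $N=\lfloor c_1Xm\rfloor$ for a small constant $c_1$. We have $N\ge m$ once $X_0\ge1/c_1$.

Suppose that $X<X_0$. Take $N=m=\lfloor c_2K^b\rfloor$, with $c_2$ so small that $\omega_m\ge C_1\omega\ge C_1\varepsilon^2/\Delta$ whenever $m\ge1$. Then $\chi=0$, and (15) holds. If $m=0$, the assertion is empty for $c\le c_2/X_0$.

In both cases $N\ge\lfloor cXK^b\rfloor$. Lemma 6.2(iii) gives the assertion for the random function, and averaging over $U$ gives it for a fixed one.
*qed.*

At $K=1$ the lower bound has order $\Delta L^{1/d}\varepsilon^{-(d+1)/d}$, which regularized Taylor methods attain without any assumption on $\lambda$ [4]. So $K=1$ is the threshold at which (2) begins to help.

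## 7 Further Developments

When $\gamma>0$, a polylogarithmic factor separates Theorems 5.3 and 6.3. It arises from the constant lost at each level of nesting. We have not been able to remove it, nor to show that it is necessary.

The functions of Section 6 have a positive semidefinite Hessian wherever $\|g\|\le\varepsilon$. Their difficulty therefore has nothing to do with escaping from strict saddle points: it comes entirely from crossing regions in which the gradient exceeds $\varepsilon$. It would be useful to know how fast the negative curvature may grow with $\|g\|$, beyond the linear growth in (2), before the exponent of $K$ must change.

Finally, our search takes $\rho$ and $\gamma$ as given, whereas the method of [3] estimates $\lambda$ as it goes. Theorem 5.3 suggests monitoring the discounted quantity $-\lambda/(1+\|g\|/\varepsilon)$ in place of $-\lambda$. Whether a search guided by this quantity is efficient in practice is a question for numerical experiment.
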